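\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\title{On the recovery of the boundary layers of a partially homogeneous random walk from its stationary tail}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A partially homogeneous nearest-neighbour random walk in the quarter plane is state-dependent only in two layers along the axes. We ask whether the stationary probabilities far from both axes reveal what the walk does in these layers. We assume that the four horizontal and vertical steps have positive probability, and that the stationary generating function is not rational, which we prove for almost every walk. Among walks with the same set of diagonal steps, the stationary tail then determines the walk, up to holding probabilities and finitely many states, if and only if that set has at most one element. With two or more diagonal steps, almost every walk shares its tail with walks whose layers are arbitrarily thick. Even the whole stationary distribution can then leave the first five rows undetermined, and five is sharp. For a two-user queue-aware ALOHA network with constant arrival probabilities, the tail nevertheless determines the success probabilities at all but finitely many states.\vspace{2mm}\\
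\textbf{Keywords:} State-dependency, Nearest-neighbour random walk, Stationary distribution, Inverse problem, Continued fraction.
\end{abstract}

\section{Introduction}
We consider positive recurrent Markov chains on $S=\mathbb{Z}_+^2$ that move from $(n_1,n_2)$ to $(n_1+i,n_2+j)$, $i,j=0,\pm1$, with probability $p_{i,j}(n_1,n_2)$. Such a walk is \textit{partially homogeneous} if there are thresholds $N_1,N_2\geq1$ with
\begin{equation}\label{ph}
p_{i,j}(n_1,n_2)=p_{i,j}(\min(n_1,N_1),\min(n_2,N_2)).
\end{equation}
The thresholds cut $S$ into a finite corner, two boundary layers and a quadrant:
\[
\begin{array}{ll}
S_0=\{n_1<N_1,\ n_2<N_2\},&S_1=\{n_1\geq N_1,\ n_2<N_2\},\\
S_2=\{n_1<N_1,\ n_2\geq N_2\},&S_3=\{n_1\geq N_1,\ n_2\geq N_2\}.
\end{array}
\]
In a system of two queues, the layers $S_1,S_2$ hold the control policy, that is, the way the system reacts when one queue is short.

Dimitriou \cite{dim,dim2} showed how to pass from the transition probabilities to the stationary distribution $\pi$. Here we go in the opposite direction, with incomplete data. Suppose that $\pi$ is known only deep inside $S_3$, where the policy is inactive, and that the thresholds are unknown. \textit{Can one tell what the walk does in $S_1$ and $S_2$?} There are arbitrarily many unknowns, and none of them appears in a balance equation of the observed region.

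\subsection{Related work}
The direct problem was solved for partially homogeneous birth-death processes in \cite{fkm} and for nearest-neighbour walks in \cite{dim,dim2}. We take from these works the recursion that expresses each row of $\pi$ through the bottom row. For the kernel and its two involutions we refer to \cite{fim}. Recurrence is studied in \cite{fay,cmw}.

For walks with $N_1=N_2=1$, stationary distributions that are finite sums of geometric terms are studied in \cite{cbg1,cbg2,ad}. The terms form a chain whose ends satisfy boundary equations \cite{cbg2}, and we adapt that idea in Appendix \ref{apB}. Boundary rates that produce a prescribed distribution of this kind are constructed in \cite{bg}. Such sums are the exceptional case of our problem.

The recovery of a string or a Jacobi matrix from a continued fraction goes back to Stieltjes; see \cite{gs,tou}. For tridiagonal quadratic pencils, Ram and Elhay \cite{re} found that spectral data can have several solutions, which arise from different groupings of the zeros of a remainder. Both mechanisms appear below. One-dimensional chains are recovered from hitting distributions in \cite{pgm}. In these works the spectral or hitting data are given. We have to extract them from a two-dimensional stationary distribution, and to realise the competing solutions as stable walks. We know of no earlier result on recovering unobserved layers from a stationary tail.

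\subsection{Our contribution}
\paragraph{Fundamental contribution}
Throughout, the four horizontal and vertical steps have positive probability. We show that the generating function of $\pi$ is almost never rational (Theorem \ref{thgen}). When it is not rational, the following holds.
\begin{itemize}
\item Three adjacent half-rows of $\pi$, taken high enough, determine the tail, the jump probabilities in $S_3$, and one rational function for each of the \textit{two} layers (Theorem \ref{thtail}). For almost every walk the tail contains no further information on the layers (Theorem \ref{thconv}).
\item Among walks with a given set of diagonal steps, the tail determines the jump probabilities in the layers if and only if there is at most one diagonal step. With two or more, it almost never gives an upper bound on the thresholds (Theorems \ref{thone} and \ref{thtwo}).
\item Whatever the diagonal steps, the whole of $\pi$ determines the walk, up to a change of time scale, outside $S_0$ and the first five rows and columns. The number five is sharp (Theorem \ref{thfive}).
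\end{itemize}

\paragraph{Applications}
The queue-aware ALOHA network of \cite{dim} has three diagonal steps, so its tail is shared by walks with other layers. We show that, when the arrival probabilities are constant and the generating function is not rational, none of these walks is another such network (Theorem \ref{thaloha}). Thus the congested states alone reveal how the channel is shared when one queue is short and the other is long.

Section \ref{mod} fixes the model, and Section \ref{ana} extracts the information contained in the tail. Sections \ref{one} and \ref{two} treat the two sides of the dichotomy, and Section \ref{appl} gives the application. The longer proofs are in the appendices.

\section{Model description}\label{mod}
A \textit{walk} is a chain satisfying (\ref{ph}) and the following assumptions.
\begin{itemize}
\item[(A1)] Steps that leave $S$ have probability zero. Each of the steps $(\pm1,0)$, $(0,\pm1)$ has positive probability wherever it does not leave $S$.
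\item[(A2)] The chain is positive recurrent.
\end{itemize}
We write $p_{i,j}=p_{i,j}(N_1,N_2)$. Thresholds can always be increased, so when we compare two walks $P,P'$ we use common thresholds. Primes refer to $P'$.

The \textit{jump probabilities} at a state are the numbers $p_{i,j}(n_1,n_2)/(1-p_{0,0}(n_1,n_2))$, $(i,j)\neq(0,0)$. We use the following terms.
\begin{itemize}
\item $P$ and $P'$ have the \textit{same tail} if $\pi'=\kappa\pi$ on a quadrant $\{n_1,n_2\geq M\}$, for some $M$ and some $\kappa>0$.
\item $P$ and $P'$ are \textit{equivalent} if they have the same jump probabilities outside $S_0$.
\item $\pi$ is \textit{rational} if $\sum\pi(n_1,n_2)x^{n_1}y^{n_2}$ is a rational function.
\item $P$ has \textit{type} $\mathcal{D}\subset\{(\pm1,\pm1)\}$ if, outside $S_0$, a diagonal step that does not leave $S$ has positive probability exactly when it belongs to $\mathcal{D}$.
\end{itemize}
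A property holds for \textit{almost every} walk of type $\mathcal{D}$ if the exceptions form a Lebesgue null set. Here the thresholds and the probabilities in $S_0$ are fixed arbitrarily, and the variables are the remaining non-zero probabilities with $(i,j)\neq(0,0)$.

\begin{remark}
Changing the holding probabilities in a layer, with the jump probabilities kept fixed, only reweights $\pi$ in that layer. So the tail cannot determine them. Some restriction on $\pi$ is also needed. Every walk without diagonal steps such that $p_{-1,0}(n_1+1,n_2)=2p_{1,0}(n_1,n_2)$ and $p_{0,-1}(n_1,n_2+1)=2p_{0,1}(n_1,n_2)$ has the same rational distribution $2^{-n_1-n_2-2}$.
\end{remark}

\section{Analysis}\label{ana}
\subsection{Generating functions and the layer equations}
For each level $n\geq0$ put
\[
u_n(x)=\sum_ip_{i,1}(N_1,n)x^i,\quad l_n(x)=1-\sum_ip_{i,0}(N_1,n)x^i,\quad d_n(x)=\sum_ip_{i,-1}(N_1,n)x^i.
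\]
These are $f_1/x$, $f_2/x$, $f_3/x$ in the notation of \cite{dim}. More generally, a \textit{layer} is a finite or infinite sequence of triples $(u_n,l_n,d_n)$ of real Laurent polynomials, with exponents in $\{-1,0,1\}$, such that:
\begin{itemize}
\item $d_0=0$, while all $u_n$ and the other $d_n$ have non-negative coefficients and a positive constant term;
\item $l_n$ has negative coefficients at $x^{\pm1}$, and $l_n(1)=u_n(1)+d_n(1)$.
\end{itemize}
A layer prescribes transition rates. Two triples give the same jump probabilities exactly when they are proportional.

Zeros of Laurent polynomials are taken in $\mathbb{C}\setminus\{0\}$. Each $l_n$ has one zero in $(0,1)$ and one in $(1,\infty)$, while $u_n$ and $d_{n+1}$ have no positive zero.

Let $G_n(x)=\sum_k\pi(k,n)x^k$ and $G_{-1}=0$. For two Laurent series, write $F\equiv G$ if their coefficients of $x^k$ agree for all large $k$. The balance equations at the states $(k,n)$, $k>N_1$, give
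\begin{equation}\label{bal}
l_nG_n\equiv u_{n-1}G_{n-1}+d_{n+1}G_{n+1},\qquad n\geq0.
\end{equation}
Define $\Delta_{-1}=0$, $\Delta_0=1$ and
\begin{equation}\label{del}
\Delta_{n+1}=l_n\Delta_n-d_nu_{n-1}\Delta_{n-1},\qquad e_n=\frac{\Delta_n}{d_1\cdots d_n}.
\end{equation}
By induction, $\Delta_{n+1}(1)=u_n(1)\Delta_n(1)>0$. The $e_n$ satisfy (\ref{bal}) with equality, and hence, as in \cite{fkm,dim},
\begin{equation}\label{rat}
G_n-e_nG_0\ \text{ is a rational function.}
\end{equation}
Finally, let
\begin{equation}\label{rho}
\rho_n=\frac{u_n\Delta_n}{\Delta_{n+1}}=\frac{u_ne_n}{d_{n+1}e_{n+1}}=\frac{u_n}{l_n-d_n\rho_{n-1}},\qquad \rho_n(1)=1.
\end{equation}
This function depends only on the jump probabilities. It is the generating function of the horizontal displacement during a first passage from level $n$ to level $n+1$, when the vertical axis is removed. A tilde denotes the corresponding objects for columns, such as $\tilde{G}_n(y)$ and $\tilde\rho_n(y)$.

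Let $\mathbf{K}_n(x)$ be the tridiagonal matrix indexed by $0,\ldots,n-1$ whose row $j$ has the entries $-d_j,l_j,-u_j$ in the columns $j-1,j,j+1$. Then $\det\mathbf{K}_n=\Delta_n$.

\begin{lemma}\label{zeros}
\begin{enumerate}
\item $\Delta_n$ has at least $\lceil n/2\rceil$ distinct zeros in each of $(0,1)$ and $(1,\infty)$. It has no positive zero in common with $\Delta_{n+1}$.
\item If the type satisfies $|\mathcal{D}|\leq1$, then $x^n\Delta_n$ has degree $2n$ and has $2n$ positive zeros.
\end{enumerate}
\end{lemma}
\begin{proof}
By (\ref{del}), a common positive zero of $\Delta_n$ and $\Delta_{n+1}$ would be a zero of $\Delta_0=1$.

For $x>0$, $\mathbf{K}_n(x)$ is similar to the symmetric tridiagonal matrix with diagonal entries $l_j$ and non-zero off-diagonal entries $-\sqrt{d_ju_{j-1}}$. Its eigenvalues are therefore real, simple and continuous in $x$. They are positive at $x=1$, since the leading minors $\Delta_j(1)$ are positive. So the number of zeros of $\Delta_n$ in $(1,\infty)$ is at least the number of negative eigenvalues for large $x$. The same holds for $(0,1)$ and small $x$.

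For $x$ large or small all $l_j$ are negative. The symmetric matrix is then negative definite on the span of the basis vectors of even index, which proves part 1. If $|\mathcal{D}|\leq1$, the off-diagonal entries are negligible compared with the diagonal ones at both ends. All $n$ eigenvalues are then negative, which proves part 2.
\end{proof}

\begin{lemma}\label{rigid}
Let $n\geq4$, and let $u,l,d$ have exponents in $\{-1,0,1\}$. If $le_n=ue_{n-1}+de_{n+1}$, then $(u,l,d)=c\,(u_{n-1},l_n,d_{n+1})$ for a constant $c$.
\end{lemma}
\begin{proof}
Eliminating $e_{n-1}$ gives
\[
(lu_{n-1}-ul_n)e_n=(du_{n-1}-ud_{n+1})e_{n+1}.
\]
By Lemma \ref{zeros}, $lu_{n-1}-ul_n$ vanishes at six or more positive zeros of $\Delta_{n+1}$. Its exponents lie in $[-2,2]$, so it is zero. Hence $l$ vanishes at both zeros of $l_n$, and $l=cl_n$. It follows that $u=cu_{n-1}$ and $d=cd_{n+1}$.
\end{proof}

\subsection{Kernel analysis}
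The kernel is $R(x,y)=xy(1-\sum p_{i,j}x^iy^j)$. The next lemma carries information from rows to columns.

\begin{lemma}\label{kernel}
$R$ is irreducible. Let $M_1,M_2\geq1$, and let $\varphi$ be an absolutely summable array on $S$ with
\begin{equation}\label{int}
\varphi(n_1,n_2)=\sum_{i,j}p_{i,j}\varphi(n_1-i,n_2-j),\qquad n_1\geq M_1,\ n_2\geq M_2.
\end{equation}
Suppose that its rows $M_2-1$ and $M_2$ have rational generating functions, with least common denominator $q(x)$. Then there are polynomials $T,\tilde q$ such that
\[
\Phi(x,y):=\sum_{n_1\geq M_1,\,n_2\geq M_2}\varphi(n_1,n_2)x^{n_1-M_1}y^{n_2-M_2}=\frac{T(x,y)}{q(x)\tilde q(y)}.
\]
\end{lemma}
\begin{proof}
See Appendix \ref{apA}.
\end{proof}

If $G_0$ is rational, then so are all rows, by (\ref{rat}). Lemma \ref{kernel} with $M_k=N_k+1$ shows that $\Phi$ and one column are rational, and hence so are all columns. Conversely, $G_0$ is the value of the full generating function at $y=0$. Therefore
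\begin{equation}\label{equiv}
\pi\text{ is rational}\iff G_0\text{ is rational}\iff\tilde G_0\text{ is rational}.
\end{equation}

\begin{theorem}\label{thgen}
For every $\mathcal{D}$, almost every walk of type $\mathcal{D}$ has a non-rational stationary distribution. So does every walk whose mean drift vector in $S_3$ is zero.
\end{theorem}
\begin{proof}
See Appendix \ref{apB}.
\end{proof}

\subsection{The information contained in the tail}
\begin{theorem}\label{thtail}
Let $P,P'$ be walks with thresholds $N_1,N_2$, and let $\pi$ be non-rational. Suppose that, for some $m\geq\max(4,N_2+1)$ and $\kappa>0$,
\[
\pi'(k,n)=\kappa\pi(k,n)\quad\text{for }n=m-1,m,m+1\text{ and all large }k.
\]
Then $P$ and $P'$ have the same tail and the same jump probabilities in $S_3$, and
\begin{equation}\label{data}
\rho'_{N_2}=\rho_{N_2},\qquad\tilde\rho\,'_{N_1}=\tilde\rho_{N_1}.
\end{equation}
\end{theorem}
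\begin{proof}
Equation (\ref{bal}) for $P'$ gives $l'_mG_m\equiv u'_{m-1}G_{m-1}+d'_{m+1}G_{m+1}$. By (\ref{rat}), the function
\[
(l'_me_m-u'_{m-1}e_{m-1}-d'_{m+1}e_{m+1})\,G_0
\]
is rational. Since $G_0$ is not rational, the bracket vanishes. As $m-1\geq N_2$, Lemma \ref{rigid} shows that $R'=cR$. So the jump probabilities agree in $S_3$.

By (\ref{rat}) for $P'$, the function $e'_mG'_{m+1}-e'_{m+1}G'_m$ is rational. Hence so is $(e'_me_{m+1}-e'_{m+1}e_m)G_0$, and $e'_m/e'_{m+1}=e_m/e_{m+1}$. Thus $\rho'_m=\rho_m$. Solving the recursion in (\ref{rho}) backwards gives $\rho'_{N_2}=\rho_{N_2}$.

The array $\varphi=\pi'-\kappa\pi$ satisfies (\ref{int}) with $M_1=N_1+1$ and $M_2=m$. Its rows $m-1$ and $m$ are finitely supported, so Lemma \ref{kernel} applies with $q=1$. Hence $\Phi$ is a polynomial in $x$, and the walks have the same tail. By (\ref{equiv}), the first two paragraphs now apply to three distant columns, and give $\tilde\rho\,'_{N_1}=\tilde\rho_{N_1}$.
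\end{proof}

Any two walks with the same tail satisfy the condition on the three rows for all large $m$. No bound on their thresholds is then needed.

\section{The case of at most one diagonal step}\label{one}
This case includes the birth-death processes of \cite{fkm}.

\begin{theorem}\label{thone}
Let $P,P'$ be walks of the same type $\mathcal{D}$, $|\mathcal{D}|\leq1$, with the same tail. If $\pi$ is not rational, then $P$ and $P'$ are equivalent.
\end{theorem}
\begin{proof}
By Theorem \ref{thtail} and symmetry, it suffices to prove the following step. If $\rho_n=\rho'_n$, then the two triples at level $n$ are proportional and, when $n\geq1$, $\rho_{n-1}=\rho'_{n-1}$.

By part 2 of Lemma \ref{zeros}, each $\rho_j$ has no negative pole, and its negative zeros are those of $u_j$. Now $u_n$ is either a constant or a binomial with one negative zero, and $u'_n$ has the same exponents. So they are proportional, and we rescale level $n$ of $P'$ to get $u'_n=u_n$. Then (\ref{rho}) gives
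\begin{equation}\label{peel}
l_n-l'_n=d_n\rho_{n-1}-d'_n\rho'_{n-1}.
\end{equation}
This settles the case $n=0$.

Let $n\geq1$, and write $d_n\rho_{n-1}=d_nu_{n-1}\Delta_{n-1}/\Delta_n$. The ratio $\Delta_{n-1}/\Delta_n$ is $O(x)$ at $0$ and $O(1/x)$ at infinity. The exponents of $d_nu_{n-1}$ lie in $\{0,1\}$ or in $\{-1,0\}$, according to $\mathcal{D}$. So the right side of (\ref{peel}) is bounded at $0$ and at infinity, and tends to zero at one of them. The left side is a Laurent polynomial, and therefore both sides vanish.

If $d_n$ is not constant, then $u_{n-1}$ and $u'_{n-1}$ are constant. The identity $d_n\rho_{n-1}=d'_n\rho'_{n-1}$ then shows that $d_n$ and $d'_n$ have the same negative zero. Thus $d_n$ and $d'_n$ are proportional in all cases. Setting $x=1$ gives $d_n=d'_n$, and so $\rho_{n-1}=\rho'_{n-1}$.
\end{proof}

Given exact data, the proofs recover the layer $S_1$ in the following steps.
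\begin{enumerate}
\item For a large $m$, find the relation (\ref{bal}) among $G_{m-1},G_m,G_{m+1}$. It is unique up to a factor, and gives the jump probabilities in $S_3$.
\item Find the unique rational function $r$ for which $G_m-rG_{m+1}$ is rational, and put $\rho_m=u_mr/d_{m+1}$.
\item For $n=m,\ldots,0$, read $u_n$ from the negative zeros of $\rho_n$, and $l_n$ from the behaviour of $u_n/\rho_n$ at $0$ and at infinity. The remainder gives $d_n$ and $\rho_{n-1}$.
\end{enumerate}

\section{The case of two or more diagonal steps}\label{two}
\subsection{Replacing a layer}
To disprove uniqueness we must insert a different layer into a stable walk without changing the tail. The first lemma repairs the corner.

\begin{lemma}\label{corner}
Consider nearest-neighbour transition rates that satisfy (\ref{ph}) and (A1). Let $\nu>0$ be summable and satisfy their balance equations outside a finite set. Then $\nu$ is proportional to the stationary distribution of a walk whose probabilities, for $(i,j)\neq(0,0)$ and outside a finite set, are a constant multiple of these rates.
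\end{lemma}
\begin{proof}
The net outflow under $\nu$ is finitely supported. Its sum is zero, because $\nu$ is summable and the rates are bounded. We cancel it by sending extra flow along finitely many paths of horizontal and vertical steps. This raises finitely many rates, so (\ref{ph}) still holds with larger thresholds. Multiply all rates by a small constant and add holding probabilities. The resulting irreducible chain has the finite invariant measure $\nu$, so it is positive recurrent.
\end{proof}

\begin{lemma}\label{decay}
Let $n\geq1$, and let $z_n$ be the least zero of $\Delta_n$ in $(1,\infty)$.
\begin{enumerate}
\item For any layer, $\mathbf{K}_n^{-1}$ has a summable Laurent expansion on $|x|=1$ with non-negative coefficients. The constant terms in its last row are positive. For every $z\in(1,z_n)$, its coefficient of $x^k$ is $O(z^{-k})$ as $k\to+\infty$.
\item For a walk, there are $z\in(1,z_n)$ and $c>0$ such that $\pi(k,j)\geq cz^{-k}$ for all $k\geq N_1$ and $j\leq n$.
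\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{apC}.
\end{proof}

Put $\mathbf{G}=(G_0,\ldots,G_{n-1})$ and $\mathbf{i}=(0,\ldots,0,1)$. Equations (\ref{bal}) at the levels below $n$ read
\begin{equation}\label{mat}
\mathbf{G}\mathbf{K}_n=d_nG_n\mathbf{i}+\mathbf{b},
\end{equation}
where $\mathbf{b}$ is a vector of Laurent polynomials. Cramer's rule gives
\begin{equation}\label{cram}
u_{n-1}(\mathbf{K}_n^{-1})_{j,n-1}=w_j/\Delta_n,\qquad w_j:=\Delta_ju_ju_{j+1}\cdots u_{n-1}.
\end{equation}
Consequently,
\begin{equation}\label{flux}
l_nG_n-u_{n-1}G_{n-1}=\frac{\Delta_{n+1}}{\Delta_n}G_n-\frac{1}{\Delta_n}\sum_{j<n}b_jw_j.
\end{equation}

\begin{lemma}\label{replace}
Let $P$ be a walk, let $n\geq1$, and suppose that $\Delta_n,\Delta_{n+1}$ are coprime. Let $(u'_j,l'_j,d'_j)_{j\leq n}$ be a layer such that, for a constant $c$,
\[
u'_n=u_n,\qquad\Delta'_n=c\Delta_n,\qquad\Delta'_{n+1}=c\Delta_{n+1}.
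\]
Then there is a walk with the same tail as $P$ which, outside a finite set and up to a constant factor, has the new rates in the rows $0,\ldots,n$ and the rates of $P$ elsewhere.
\end{lemma}
\begin{proof}
We first show that $w'_0,\ldots,w'_{n-1},\Delta'_n$ have no common zero. At such a zero, $w'_0=0$ forces some $u'_j$ with $j<n$ to vanish. Take the largest such $j$. Then $\Delta'_{j+1}$ vanishes there, as we see from $w'_{j+1}$, or directly if $j=n-1$. By (\ref{del}), so do $\Delta'_{j+2},\ldots,\Delta'_{n+1}$. This contradicts coprimality.

By B\'ezout's identity there is a vector $\mathbf{b}'$ of real Laurent polynomials such that
\[
\frac{1}{\Delta'_n}\sum_jb'_jw'_j-\frac{1}{\Delta_n}\sum_jb_jw_j
\]
is a Laurent polynomial. On $|x|=1$ define
\[
\mathbf{G}'=(d'_nG_n\mathbf{i}+\mathbf{b}')(\mathbf{K}'_n)^{-1},\qquad G'_j=G_j\ \text{ for }j\geq n.
\]
These series satisfy (\ref{bal}) for the new layer. Below level $n$ this is the definition. At level $n$ it follows from (\ref{flux}), applied to both layers. Above level $n$ it follows from $u'_n=u_n$.

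Both layers have the same $z_n$. By part 1 of Lemma \ref{decay}, for $j<n$ the coefficient of $x^k$ in $G'_j$ is at least $c_1\pi(k,n)-O(z^{-k})$, with $c_1>0$ and for every $z\in(1,z_n)$. By part 2, it is positive for all $k\geq k_0$, where we take $k_0>N_1$.

Let $\nu(k,j)$ be this coefficient for $k\geq k_0$, $j<n$, and let $\nu=\pi$ elsewhere. Use the new rates for $k\geq k_0$, $j\leq n$, and those of $P$ elsewhere. Lemma \ref{corner} completes the proof.
\end{proof}

We shall use the following condition, together with its analogue for columns.
\begin{itemize}
\item[(G)] For every $k\geq1$, the coefficients of $x^{\pm k}$ in $\Delta_k$ are non-zero, and $d_k$, $u_{k-1}$, $\Delta_{k-1}$, $\Delta_k$ are pairwise coprime.
\end{itemize}

\begin{lemma}\label{generic}
For every $\mathcal{D}$, condition (G) holds for almost every walk of type $\mathcal{D}$.
\end{lemma}
\begin{proof}
Condition (G) asks that countably many coefficients and resultants do not vanish. These are polynomials in the transition probabilities, so it suffices to show that none is identically zero. For the pair $d_k,u_{k-1}$ this is clear, since they involve disjoint sets of variables. For the other requirements, fix $k$ and let the diagonal probabilities tend to zero. The zeros of $d_k$ and $u_{k-1}$ tend to $0$ or to infinity. Meanwhile $\Delta_{k-1}$ and $\Delta_k$ tend to their values for $\mathcal{D}=\emptyset$, which have full degree and are coprime by Lemma \ref{zeros}.
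\end{proof}

We obtain a converse to Theorem \ref{thtail}, valid for every type.

\begin{theorem}\label{thconv}
Let $P$ satisfy (G). Let $P'$ be a walk that has the same jump probabilities in $S_3$ and satisfies (\ref{data}). Then $P'$ is equivalent to a walk with the same tail as $P$.
\end{theorem}
\begin{proof}
Let $n=N_2$, and rescale level $n$ of $P'$ so that $u'_n=u_n$. Then $\Delta'_n/\Delta'_{n+1}=\Delta_n/\Delta_{n+1}$. By coprimality, $(\Delta'_n,\Delta'_{n+1})=h(\Delta_n,\Delta_{n+1})$ for a Laurent polynomial $h$. The exponents of $\Delta'_{n+1}$ lie in $[-n-1,n+1]$, and $\Delta_{n+1}$ attains both extremes. So $h$ is constant. Apply Lemma \ref{replace}, and then repeat the argument for columns.
\end{proof}

\subsection{Invisible layers}
\begin{theorem}\label{thtwo}
Let $P$ be a walk of type $\mathcal{D}$, $|\mathcal{D}|\geq2$.
\begin{enumerate}
\item Some walk of type $\mathcal{D}$ has the same tail as $P$ and is not equivalent to $P$.
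\item Suppose that $P$ satisfies (G). For every $n\geq1$, some walk of type $\mathcal{D}$ has the same tail as $P$, but has different jump probabilities at $(k,n)$ for all large $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
In both parts we construct a layer as in Lemma \ref{replace}, with the same steps as $P$ and with $l'_n\neq l_n$. Since $u'_n=u_n$, the jump probabilities then differ at level $n$. By (\ref{del}), the requirement $l'_j(1)=u'_j(1)+d'_j(1)$ holds as soon as
\begin{equation}\label{norm}
u'_j(1)=\Delta'_{j+1}(1)/\Delta'_j(1),\qquad j\leq n.
\end{equation}
For $j=n$ this is automatic. For $j<n$ we obtain it by moving a positive constant between $u'_j$ and $d'_{j+1}$, which changes no $\Delta'_k$. Below, $\tau\neq0$ is a small real number.

\textit{Part 1.} Take $n=1$. The zeros of $\Delta_1=l_0$ are positive, so $\Delta_1$ and $\Delta_2$ are coprime. Put $l'_0=l_0$ and $l'_1=l_1+\tau t$, with $t$ to be chosen. Then $\Delta'_2=\Delta_2$ provided that
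\begin{equation}\label{fact}
d'_1u'_0=d_1u_0+\tau tl_0.
\end{equation}
If $u_0$ has three terms, take $t=d'_1=d_1$ and $u'_0=u_0+\tau l_0$. If $d_1$ has three terms, take $t=u'_0=u_0$ and $d'_1=d_1+\tau l_0$.

Otherwise each of $u_0,d_1$ has two terms. Then $d_1u_0$ has three consecutive exponents $j-1,j,j+1$ and two negative zeros. Take $t=x^j$. If the two zeros are distinct, they stay real and negative under the perturbation in (\ref{fact}). If they coincide, the same is true for one sign of $\tau$, because $l_0$ does not vanish there. So the right side of (\ref{fact}) has a factorisation of the required form.

\textit{Part 2.} Let $\delta_+$ and $\delta_-$ count the steps in $\mathcal{D}$ that increase and decrease $n_1$, respectively. The exponents of $d_ku_{k-1}$ run from $-\delta_-$ to $\delta_+$. Put $\Delta^*_{n+1}=\Delta_{n+1}$ and $\Delta^*_n=\Delta_n$. For $k=n,\ldots,1$ we construct $l'_k,d'_k,u'_{k-1},\Delta^*_{k-1}$. They will have the same extreme exponents as $l_k,d_k,u_{k-1},\Delta_{k-1}$, and will tend to them as $\tau\to0$.

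Choose $l'_k$ so that the exponents of
\[
T_k=l'_k\Delta^*_k-\Delta^*_{k+1}
\]
lie in $[-(k-1)-\delta_-,\,k-1+\delta_+]$. The extreme coefficients of $\Delta^*_k$ are non-zero. So this requirement fixes the top $2-\delta_+$ and the bottom $2-\delta_-$ coefficients of $l'_k$, through triangular linear equations. Since $\delta_++\delta_-\geq2$, at least one of the three coefficients remains free. Give the free coefficients their values in $l_k$, except that for $k=n$ we add $\tau$ to one of them.

As $\tau\to0$ we have $T_k\to d_ku_{k-1}\Delta_{k-1}$. The three factors are pairwise coprime. Grouping the zeros of $T_k$ according to their limits therefore gives a real factorisation $T_k=d'_ku'_{k-1}\Delta^*_{k-1}$ with the stated properties.

At the end $\Delta^*_0$ is a constant, and we put $l'_0=\Delta^*_1/\Delta^*_0$. Then $\Delta'_k=\Delta^*_k/\Delta^*_0$ for all $k\leq n+1$. For small $\tau$ all coefficients have the required signs, and Lemma \ref{replace} applies.
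\end{proof}

For a simple instance, let $\mathcal{D}=\{(-1,1),(1,-1)\}$, as for two queues that exchange customers. The pairs
\[
(u_0,d_1)=(2+x^{-1},\,2+x),\qquad(u'_0,d'_1)=(1+2x^{-1},\,1+2x)
\]
have the same product and the same values at $x=1$. By Lemma \ref{replace}, one can replace the other without changing the tail, after a modification of finitely many states.

\subsection{When the whole distribution is known}
\begin{theorem}\label{thfive}
\begin{enumerate}
\item Let $P,P'$ be walks with the same non-rational stationary distribution. Then there is $c>0$ such that $p'_{i,j}(n_1,n_2)=c\,p_{i,j}(n_1,n_2)$, $(i,j)\neq(0,0)$, whenever $n_1\geq N_1$, $n_2\geq5$ or $n_1\geq5$, $n_2\geq N_2$.
\item There are two walks with the same non-rational stationary distribution whose jump probabilities differ at $(k,4)$ for all large $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
By (\ref{rat}), $e'_n=e_n$ for all $n$. For $n\geq4$, Lemma \ref{rigid} gives $(u'_{n-1},l'_n,d'_{n+1})=c_n(u_{n-1},l_n,d_{n+1})$. The identity $e_{n+1}(1)/e_n(1)=u_n(1)/d_{n+1}(1)$ holds for both walks, so $c_{n+1}=c_n$. Hence $(u'_n,l'_n,d'_n)=c(u_n,l_n,d_n)$ for $n\geq5$. The same holds for columns, and the two constants agree in $S_3$. For part 2, see Appendix \ref{apD}.
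\end{proof}

\section{Application: identifying a queue-aware ALOHA protocol}\label{appl}
We take the two-user network of \cite[Section 5]{dim} with constant arrival probabilities $\lambda_1,\lambda_2\in(0,1)$. In state $(n_1,n_2)$, user $k$ transmits with probability $a_k(n_1,n_2)$. This probability is zero if $n_k=0$, lies in $(0,1)$ otherwise, and depends on the state as in (\ref{ph}). A packet leaves when exactly one user transmits. We write $\bar a=1-a$ and
\[
s_1=a_1\bar a_2,\qquad s_2=\bar a_1a_2,\qquad s_0=1-s_1-s_2.
\]
The queue lengths depend on the protocol only through the success probabilities $s_1,s_2$. Put $\Lambda(x)=\bar\lambda_1+\lambda_1x$. With the $s_k$ evaluated at $(N_1,n)$,
\[
u_n=\lambda_2\Lambda\,(s_0+s_1/x),\qquad d_n=\bar\lambda_2s_2\Lambda,\qquad l_n=1-\Lambda\,[\bar\lambda_2(s_0+s_1/x)+\lambda_2s_2].
\]
In terms of $\chi_n=\Lambda\,(\lambda_2+\bar\lambda_2\rho_n)$, the recursion (\ref{rho}) becomes
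\begin{equation}\label{alo}
\rho_n(1-s_2\chi_{n-1})=(s_0+s_1/x)\chi_n,
\end{equation}
where $s_2=0$ at level $0$.

\begin{theorem}\label{thaloha}
\begin{enumerate}
\item Suppose that two stable networks of this kind have the same tail, and that $\pi$ is not rational. Then they have the same $\lambda_1,\lambda_2$, and the same $s_1,s_2$ at every state outside $S_0$.
\item Fix $\lambda_1,\lambda_2$ and $N_1,N_2\geq2$. The transmission probabilities for which the network is stable and $\pi$ is rational form a Lebesgue null set.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem \ref{thtail}, the networks share the ratios $p_{1,-1}/p_{0,-1}=\lambda_1/\bar\lambda_1$ and $p_{-1,1}/p_{-1,0}=\lambda_2/\bar\lambda_2$, as well as the functions in (\ref{data}). By symmetry, it remains to show that $\rho_n$ determines $s_1,s_2$ at level $n$ and, when $n\geq1$, also $\rho_{n-1}$.

The conclusion of part 2 of Lemma \ref{zeros} holds here too. At $x=0$ the same proof applies, because $d_j$ has no term in $1/x$. At infinity, induction in (\ref{del}) gives
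\[
\Delta_{j+1}(x)/\Delta_j(x)\sim-\lambda_1\bar\lambda_2s_0(N_1,j)\,x.
\]
So the leading minors alternate in sign for large $x$, and all eigenvalues are negative.

It follows that $\rho_j=u_j\Delta_j/\Delta_{j+1}$ has a finite non-zero limit at $x=0$. By (\ref{alo}), $\chi_j\to0$ there, for every $j$. Using (\ref{alo}) again,
\[
s_1=\lim_{x\to0}\frac{x\rho_n(x)}{\chi_n(x)}.
\]
The negative zeros of $\rho_n$, counted with multiplicity, are those of $u_n$, namely $-\bar\lambda_1/\lambda_1$ and $-s_1/s_0$. This determines $s_0$, and hence $s_2$. For $n\geq1$ we have $s_2>0$, so (\ref{alo}) gives $\chi_{n-1}$ and $\rho_{n-1}$. For part 2, see Appendix \ref{apB}.
\end{proof}

\section{Conclusion}
When the stationary distribution is not rational, each boundary layer leaves its first-passage generating function in the tail, and for almost every walk it leaves nothing else. Within a given type, this function determines the jump probabilities of the layer if there is at most one diagonal step, and fails to do so otherwise. The structure of a particular model can restore uniqueness, as it does for ALOHA.

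Our results concern exact probabilities. We have not studied the sensitivity of the reconstruction to errors in the data, and we have not classified the walks that share a rational tail.

\appendix
\section{Proof of Lemma \ref{kernel}}\label{apA}
Write $R=\alpha(y)x^2+\beta(y)x+\gamma(y)$. By (A1), $\beta$ has one zero in $(0,1)$ and one in $(1,\infty)$, while $\alpha$ and $\gamma$ are negative for $y>0$. So $\alpha,\beta$ are coprime, and $\beta^2-4\alpha\gamma<0$ at a point of $(0,1)$. On the other hand,
\[
|\beta(-1)|>\beta(1)=|\alpha(1)|+|\gamma(1)|\geq|\alpha(-1)|+|\gamma(-1)|,
\]
so $\beta^2-4\alpha\gamma>0$ at $y=-1$. The discriminant therefore has a zero of odd order in $(-1,1)$. In particular, $R$ is irreducible.

By (\ref{int}), the coefficient of $x^ky^n$ in $R\Phi$ vanishes when $k,n\geq2$. Hence, for $|x|,|y|\leq1$,
\begin{equation}\label{fun}
R\Phi=U_0(x)+yU_1(x)+V_0(y)+xV_1(y),
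\end{equation}
where the four power series are absolutely summable. For large $k$, the coefficients of $x^{k-M_1+1}$ in $U_0$ and $U_1$ are
\[
-\sum_ip_{i,-1}\varphi(k-i,M_2)\qquad\text{and}\qquad\sum_ip_{i,1}\varphi(k-i,M_2-1).
\]
So $qU_0$ and $qU_1$ are polynomials. By summability, $q$ has no zero in $|x|\leq1$. Since $q$ and $R$ are coprime in $\mathbb{C}(y)[x]$, there are $a,b\in\mathbb{C}(y)$ and $\widehat T\in\mathbb{C}(y)[x]$ with
\begin{equation}\label{div}
q\,(U_0+yU_1-a-xb)=R\widehat T.
\end{equation}

If $|x|=|y|=1$ and $y^2\neq1$, then $|\sum p_{i,j}x^iy^j|<1$, because $p_{0,1},p_{0,-1}>0$. For such $y$, Rouch\'e's theorem gives a zero $X(y)$ of $R(\cdot,y)$ with $|X(y)|<1$. Let $r(y)$ be a common denominator of $a$ and $b$, and put
\[
A=r(V_0+a),\qquad B=r(V_1+b).
\]
These functions are regular for $|y|<1$ and continuous for $|y|\leq1$. By (\ref{fun}) and (\ref{div}), $A+XB=0$ at all but finitely many points of the unit circle. Hence $\alpha A^2-\beta AB+\gamma B^2=0$ on the circle, and so in the disc. Equivalently,
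\[
(2\alpha A-\beta B)^2=(\beta^2-4\alpha\gamma)B^2.
\]
Comparing orders at the zero of odd order gives $B=0$, and then $A=0$. Now (\ref{fun}) and (\ref{div}) give $q\Phi=\widehat T$, as required.\qed

\section{Proofs of non-rationality}\label{apB}
\subsection{A necessary condition for rationality}
Suppose that $\pi$ is rational. By Lemma \ref{kernel} and partial fractions, on some quadrant
\begin{equation}\label{sum}
\pi(k,n)=\sum_{(x,y)\in\Sigma}c_{x,y}(k,n)\,x^{-k}y^{-n},
\end{equation}
where $\Sigma$ is finite and the $c_{x,y}$ are non-zero polynomials. Terms with different $(x,y)$ are linearly independent. Summability therefore gives $|x|,|y|>1$ on $\Sigma$. Moreover, each term satisfies (\ref{int}), and its part of highest degree shows that $R(x,y)=0$. Let $\Sigma_+$ be the set of points of $\Sigma$ with positive coordinates.

Let $x>1$ be a pole of some $G_n$. By (\ref{sum}), its order is bounded in $n$. Let $\mu$ be the largest order, and put
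\[
v_n=\lim_{t\to x}(1-t/x)^\mu G_n(t).
\]
By (\ref{bal}), $v_n=v_0e_n(x)$ with $v_0\neq0$, so no two consecutive $v_n$ vanish. For large $n$, $v_n$ is a combination of the powers $y^{-n}$, $(x,y)\in\Sigma$, with polynomial coefficients.

\paragraph{The set $\Sigma_+$ is not empty.} By (A1), adjacent rows of $\pi$ are comparable up to constant factors. So all $G_n$ have the same radius of convergence $x$. They are rational, summable and not polynomials, so $1<x<\infty$. By Pringsheim's theorem $x$ is a pole of each $G_n$, and the corresponding $v_n$ are non-negative. The same theorem, applied to $\sum v_ny^n$, gives a point $(x,y)\in\Sigma_+$.

Let $\mathcal{O}=\{(x,y)\in(0,\infty)^2:R(x,y)=0\}$. In logarithmic coordinates this is the level set $F=1$ of the strictly convex and coercive function $F(s,t)=\sum p_{i,j}e^{is+jt}$, and it contains the origin. If the drift in $S_3$ is zero, then $\mathcal{O}=\{(1,1)\}$, which contradicts $\Sigma_+\neq\emptyset$. This proves the second statement of Theorem \ref{thgen}.

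Otherwise $\mathcal{O}$ is a smooth closed curve, strictly convex in logarithmic coordinates. Let $\xi$ exchange its points with equal abscissa, and let $\eta$ exchange its points with equal ordinate. Both involutions reverse the orientation. We call their four fixed points \textit{extreme}.

\paragraph{The set $\Sigma_+$ is not invariant under both $\xi$ and $\eta$.} Let $I$ be the component of $\mathcal{O}\setminus\Sigma_+$ that contains $(1,1)$. It contains the arcs $\{x\leq1\}$ and $\{y\leq1\}$, and hence a fixed point of each involution. If $\Sigma_+$ were invariant under both, each would map $I$ to itself and exchange its endpoints. The endpoints would then coincide in a point fixed by both. The tangent there would be both vertical and horizontal, which is impossible.

\paragraph{Boundary roots.} Call $\omega=(x,y)\in\mathcal{O}\cap(1,\infty)^2$ a \textit{horizontal root} if
\begin{equation}\label{root}
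y\,e_{N_2+1}(x)=e_{N_2}(x),\qquad\text{that is,}\qquad\rho_{N_2}(x)=y\,u_{N_2}(x)/d_{N_2}(x).
\end{equation}
Define \textit{vertical roots} symmetrically. There are finitely many of each kind, because (\ref{root}) has degree one in $y$, whereas $R$ is irreducible of degree two in each variable.

If $\omega\in\Sigma_+$ and $\xi\omega\notin\Sigma_+$, then $\omega$ is a horizontal root. Indeed, for large $n$, $v_n$ is a polynomial times $y^{-n}$. It solves a recursion with constant coefficients whose characteristic roots are distinct, since $\xi\omega\neq\omega$. So $v_n=cy^{-n}$, and this extends backwards to all $n\geq N_2$.

Up to exchanging the coordinates, there is such a point $\omega$. Follow the sequence $\omega,\eta\omega,\xi\eta\omega,\ldots$ for as long as the next point lies in $\Sigma_+$ and differs from the current one. Each point has at most two neighbours and $\omega$ has at most one, so no point repeats. The sequence therefore stops, at a point $\omega'$. This point is extreme, or a vertical root, or a second horizontal root. In the last case its abscissa differs from that of $\omega$, because $\xi\omega\notin\Sigma_+$. We have shown that rationality implies the following condition or its mirror image.
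\begin{itemize}
\item[(H)] The orbit of some horizontal root under the group $\langle\xi,\eta\rangle$ contains an extreme point, a vertical root, or a horizontal root with a different abscissa.
\end{itemize}

\subsection{Proof of Theorem \ref{thgen}}
Let $\theta\in\mathbb{R}^h$ consist of some parameters of the layer $S_1$, with all other parameters fixed. Suppose that:
\begin{itemize}
\item[(a)] for each $\omega$, the $\theta$ that make $\omega$ a horizontal root form a set of dimension at most $h-1$;
\item[(b)] for each pair $\omega,\omega'$ with different abscissae, the $\theta$ that make both of them horizontal roots form a set of dimension at most $h-2$.
\end{itemize}
Then (H) holds only for a null set of $\theta$. Indeed, the extreme points and the vertical roots do not depend on $\theta$, and their orbits are countable. So (a) deals with the first two alternatives. For the third, fix one of the countably many $g\in\langle\xi,\eta\rangle$. Consider the pairs $(\omega,\theta)$ for which $\omega$ and $g\omega$ are horizontal roots with different abscissae. They form a semialgebraic set, of dimension at most $h-1$ by (b). Its projection to $\mathbb{R}^h$ is null.

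In the full parameter space, (H) defines a countable union of semialgebraic sets, so Fubini's theorem applies. By symmetry, it only remains to verify (a) and (b).

Take $\theta=(p_{1,0}(N_1,0),p_{-1,0}(N_1,0))$. Then
\[
l_0(x)=u_0(1)+(1-x)(\theta_1-\theta_2/x).
\]
For $x>1$, each step of the recursion (\ref{rho}) is an invertible M\"obius map of $\mathbb{R}\cup\{\infty\}$. So (\ref{root}) prescribes a value for $\rho_0(x)=u_0(x)/l_0(x)$ that does not depend on $\theta$. The admissible $\theta$ lie on a line $\theta_1-\theta_2/x=\text{const}$. Different abscissae give different slopes, which proves (a) and (b).\qed

\subsection{Proof of part 2 of Theorem \ref{thaloha}}
Take $\theta=(\sigma,s_1,s_2)$, where $\sigma=s_1(N_1,0)$ and $s_1,s_2$ refer to level $1<N_2$. The map $(a_1,a_2)\mapsto(s_1,s_2)$ has Jacobian $1-a_1-a_2$, so preimages of null sets are null. It again suffices to verify (a) and (b).

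Fix $x>1$. Then $l_0(x)=\bar\lambda_2\Lambda(x)(1-1/x)(\sigma-\sigma^*(x))$, where $\sigma^*(x)$ does not depend on $\theta$. Also $\chi_0=\lambda_2\Lambda/l_0$. Condition (\ref{root}) prescribes $\rho_1(x)$, and hence the value $r=\chi_1(x)/\rho_1(x)\in\mathbb{R}\cup\{\infty\}$. By (\ref{alo}),
\[
\sigma=\sigma^*(x)+\frac{\lambda_2s_2}{\bar\lambda_2(1-1/x)\,[1-r(s_0+s_1/x)]},
\]
where the last term is zero if $r=\infty$. This is the graph of a rational function of $(s_1,s_2)$, which proves (a).

On the line $s_2=0$ this function equals $\sigma^*(x)$. So (b) follows if $\sigma^*$ is injective on $(1,\infty)$. Suppose that $\sigma^*(x)=\sigma^*(x')=\sigma$ for distinct $x,x'>1$. Then
\[
t-\bar\lambda_2(\bar\lambda_1+\lambda_1t)((1-\sigma)t+\sigma)
\]
has two zeros in $(1,\infty)$ and equals $\lambda_2>0$ at $t=1$. Its leading coefficient and its value at $t=0$ must both be positive. This requires $\sigma>1$ and $\sigma<0$, a contradiction.\qed

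\section{Proof of Lemma \ref{decay}}\label{apC}
After multiplying the layer by a small constant, we may assume that $\mathbf{J}_n=\mathbf{I}-\mathbf{K}_n$ has non-negative coefficients. The matrix $\mathbf{J}_n(1)$ is irreducible and substochastic, and its last row sum is below $1$. So its Perron root is below $1$. The Perron root of $\mathbf{J}_n(x)$ stays below $1$ for $1\leq x<z_n$, since $\Delta_n$ does not vanish there. Hence $\mathbf{K}_n^{-1}=\sum_t\mathbf{J}_n^t$ converges for these $x$. All its terms have non-negative coefficients, and straight downward paths give positive constant terms in the last row. This proves part 1.

The irreducible matrix $\mathbf{J}_{n+1}(z_n)$ has the proper principal submatrix $\mathbf{J}_n(z_n)$, which has the eigenvalue $1$. So its Perron root exceeds $1$, while that of $\mathbf{J}_{n+1}(1)$ is below $1$. There are therefore $z\in(1,z_n)$ and a positive row vector $\mathbf{v}$ with $\mathbf{v}\mathbf{J}_{n+1}(z)=\mathbf{v}$.

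Put $\nu(k,j)=v_jz^{-k}$ for $j\leq n$, and scale $\mathbf{v}$ so that $\nu\leq\pi$ on the column $k=N_1$. Let $C=\{(k,j):k>N_1,\ j\leq n\}$. On $C$, $\nu$ satisfies the balance equations with the inflow from level $n+1$ removed. Hence the summable function $\psi=(\nu-\pi)^+$ satisfies $\psi\leq\psi P_C$ on $C$, where $P_C$ is the walk killed on leaving $C$. The walk leaves $C$ almost surely, so iteration gives $\psi=0$. This proves part 2.\qed

\section{Proof of part 2 of Theorem \ref{thfive}}\label{apD}
\paragraph{The layer.} Put $\zeta=(x+2/x)/3$. At the levels $j\leq4$ we take $u_j,l_j,d_j$ linear in $\zeta$, with $u_j(1)=1$ and, for $j\geq1$, $d_j(1)=2$. Specifically,
\[
\begin{array}{c}
u_0=u_2=u_4=(1+\zeta)/2,\qquad d_1=d_3=1+\zeta,\qquad u_1=d_2/2,\qquad u_3=d_4/2,\vspace{1mm}\\
l_0=1+15(1-\zeta),\qquad l_j=3+r_j(1-\zeta),\quad j=1,\ldots,4,
\end{array}
\]
where $r_2=r_4=1$. We now choose $r_1,r_3>0$, and $d_2,d_4$ with positive coefficients. Regard the $\Delta_j$ as polynomials in $\zeta$. For $0\leq\zeta\leq1$ we have $l_j\geq u_j+d_j$, so $\Delta_{j+1}\geq u_j\Delta_j>0$ by induction.

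For small $r_1$, the quadratic $\Delta_2$ has a negative leading coefficient, and hence a negative zero. Let $d_2$ vanish at that zero. Then $d_2$ divides $\Delta_2,\Delta_3,\Delta_4$. For small $r_3$, the polynomial $\Delta_4=l_3\Delta_3-d_3u_2\Delta_2$ has a positive leading coefficient. So the cubic $\Delta_4/d_2$ has a negative zero, and we let $d_4$ vanish there.

Thus $\Delta_4=d_2d_4W$, with $W$ quadratic in $\zeta$. By Lemma \ref{zeros}, the four zeros of $W$ in the variable $x$ are positive. Hence $W$ is coprime to $D=d_1d_2d_3d_4$.

\paragraph{A second relation.} The functions
\[
d_1d_3\,(e_2,e_3,e_4)=(d_3\Delta_2/d_2,\ \Delta_3/d_2,\ W)
\]
are quadratic in $\zeta$. For $\hat u,\hat l,\hat d$ linear in $\zeta$, the identity
\begin{equation}\label{second}
\hat le_3=\hat ue_2+\hat de_4
\end{equation}
therefore imposes four linear conditions on six real unknowns. Choose a non-zero solution with $\hat d(1)=0$. Then $\hat d\neq0$. Otherwise $\hat u$ would vanish at four positive zeros of $\Delta_3$ in the variable $x$, and the whole solution would be zero.

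\paragraph{A stable walk.} Take $N_1=1$ and $N_2=5$. In $S_3$ give rate $2$ to the steps $\pm(1,-1)$ and rate $1$ to the six others. Let $(\mu_1,\mu_2)$ denote the drift at a state. We have $2\mu_1+9\mu_2<0$ at each level $j\leq4$. On the vertical axis choose positive rates such that $9\mu_1+2\mu_2<0$ for $n_2\geq5$.

The function $n_1^2+n_2^2+9n_1n_2$ has drift $-2$ in $S_3$, and its drift tends to $-\infty$ along both layers. By Foster's criterion, a small multiple of these rates defines a walk. Its drift vector in $S_3$ is zero.

\paragraph{Two walks with one distribution.} Use (\ref{mat}) with $n=4$. By the Chinese remainder theorem, choose a vector $\mathbf{b}'$ of real Laurent polynomials such that $W$ divides $\mathbf{b}'$ and $D$ divides $\mathbf{b}-\mathbf{b}'$. Put
\[
\mathbf{G}^*=\mathbf{G}-\mathbf{b}'\mathbf{K}_4^{-1},\qquad G^*_j=G_j\ \text{ for }j\geq4.
\]
Each $w_j$ in (\ref{cram}) is divisible by $d_2d_4$, so $u_3G^*_3\equiv u_3G_3$. Hence the $G^*_j$ satisfy (\ref{bal}) at every level. By Lemma \ref{decay}, their coefficients of $x^k$ are positive for large $k$. Let $\nu$ be given by these coefficients for large $k$, and by $\pi$ elsewhere.

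The inhomogeneous terms in (\ref{mat}) for $\mathbf{G}^*$ are multiples of $D$. Solving upwards, we find that $G^*_j-e_jG^*_0$ is a Laurent polynomial divisible by $d_{j+1}\cdots d_4$, for each $j\leq4$. With (\ref{second}), this gives $\hat lG^*_3\equiv\hat uG^*_2+\hat dG^*_4$.

Now form a second layer. For a small $\tau\neq0$, add $\tau(\hat u,\hat l,\hat d)$ to $(u_2,l_3,d_4)$, and multiply $(u_{j-1},l_j,d_{j+1})$ by $1+\tau\hat u(1)$ for $j=0,1,2$. The $G^*_j$ still satisfy (\ref{bal}). The identities $l_j(1)=u_j(1)+d_j(1)$ are preserved, because $\hat d(1)=0$ and, by (\ref{second}), $\hat l(1)=2\hat u(1)$.

Apply Lemma \ref{corner} to $\nu$ with each of the two layers. We obtain two walks with the same stationary distribution, which is not rational by Theorem \ref{thgen}. At level $4$ the two layers have the same $u_4$ and different $d_4$, so their jump probabilities differ.\qed

\end{document}
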